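# OUTLIERS AND OFF-CRITICAL TRACY–WIDOM FLUCTUATIONS IN KERNEL SPECTRAL CLUSTERING OF GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inner-product kernels with $f'(0)=O(p^{-1/2})$ were proposed by Tiomoko Ali, Kammoun and Couillet to separate classes through both means and covariances. Their analysis resolves the spectrum up to $o(1)$. This article resolves its upper edge at the scale $n^{-2/3}$ of individual eigenvalues, for any fixed number of Gaussian classes with unequal sizes and anisotropic covariances. We keep their growth rates and assume a $C^4$ kernel, $f''(0)\neq0$ and a regular edge. An explicit $k\times k$ matrix gives the exact number and the positions of the eigenvalues above the bulk. Away from the critical threshold, the following eigenvalues have Tracy–Widom fluctuations around a deterministic centre, and their eigenvectors are asymptotically orthogonal to the classes.

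***Index Terms*—** Spectral clustering, inner-product kernels, phase transition, Tracy–Widom law.

## I. INTRODUCTION

Spectral clustering must decide which eigenvalues of a kernel matrix reflect classes and which reflect noise. When the dimension $p$ and the sample size $n$ are comparable, the usual approach expands the kernel entrywise [2], [3]. The kernels of [1] give equal weight to the linear and quadratic terms of this expansion. In [1], the kernel matrix is approximated in operator norm by a spiked model. For two classes of equal size, a sufficient condition for an isolated eigenvalue follows. The purely quadratic case is treated in depth in [4].

For the related kernels of [5], the limit of the norm was found in [6] and isolated eigenvalues were studied in [7]. Spikes of conjugate kernels on mixtures are analysed in [8]. All these results are of first order, and do not say how far from the bulk an eigenvalue must be to be significant. Tracy–Widom limits have recently been obtained for sample covariance matrices with dependent coordinates [9]–[11]. The matrix of [1] has a different structure: it involves about $n^2$ features, its diagonal is removed, and the data are centred before the non-linearity is applied. We know of no result on its edge fluctuations for mixtures.

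This article supplies that result, under the assumptions listed in the abstract. Several terms of norm about $n^{-1/2}$, negligible in [1], exceed the fluctuations and must be tracked. We show that the quadratic noise can be traded for an independent GOE matrix plus a small correction, and then apply [12]. We borrow Green function comparison from [13], the replacement of one observation at a time from [14], and the bootstrap of resolvent bounds by comparison from [15]. The steps specific to this problem are a moment estimate for the rows of the kernel matrix and the treatment of the $n^{-1/2}$ terms.

*Notation:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator (or Euclidean), Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Eigenvalues are in decreasing order. The GOE has off-diagonal variance $1/n$. We write $(\chi_j)_{j\ge1}$ for the limit in law of $(n^{2/3}(\lambda_j(\mathrm{GOE})-2))_j$, so that $\chi_1$ has the Tracy–Widom law.

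## II. MODEL AND MAIN RESULTS

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent. Class $a\in\{1,\dots,k\}$ contains $n_a$ of them, of the form $x_i=\mu_a+w_i$ with $w_i\sim\mathcal N(0,C_a)$. Put $c=p/n$, $c_a=n_a/n$, and

$$\mu_a^\circ=\mu_a-\sum_bc_b\mu_b,\quad C^\circ=\sum_bc_bC_b,\quad C_a^\circ=C_a-C^\circ,\quad \tau=\tfrac1p\operatorname{tr}C^\circ,\quad\omega=\tfrac1p\operatorname{tr}(C^\circ)^2 .$$

**Assumption 1** (Growth rate). *The number $k\geq1$ is fixed, and $c,c_a,\tau$ have positive finite limits. Moreover $\|\mu_a^\circ\|$ and $\|C_a\|$ are $O(1)$, while $\operatorname{tr}C_a^\circ$ and $\operatorname{tr}(C_a^\circ)^2$ are $O(\sqrt p)$.*

**Assumption 2** (Kernel). *On a fixed neighbourhood of $0$, $f$ is $C^4$ with fourth derivative bounded uniformly in $p$. The numbers $\alpha=\sqrt pf'(0)$, $\beta=f''(0)/2$ and $\gamma=f'''(0)/6$ converge, and $\lim\beta\ne0$.*

This asks for one more derivative than [1]. Let $x_i^\circ=x_i-\frac1n\sum_jx_j$, let $K_{ij}=f((x_i^\circ)^Tx_j^\circ/p)$ for $i\ne j$, and let $K_{ii}=0$. With $P=I_n-\frac1n1_n1_n^T$, we study the matrix of [1, Theorem 1],

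$$L=\sqrt p\,\big(PKP+(f(0)+\tau f'(0))P\big),$$

as an operator on $1_n^\perp$. Its eigenvalues and unit eigenvectors are $\lambda_j$ and $v_j$.

Let $J=[j_1,\dots,j_k]$ hold the class indicators. Put $D=\operatorname{diag}(c_a)$, $\bar J=J(nD)^{-1/2}$, $M=[\mu_1^\circ,\dots,\mu_k^\circ]$, $T=\{p^{-1/2}\operatorname{tr}C_a^\circ C_b^\circ\}_{a,b}$ and $\sigma^2=2\beta^2\omega^2/c$. For $u>0$ such that $I_p-\alpha uC^\circ/c$ is positive definite, define

$$Q(u)=\Big(I_p-\frac{\alpha u}cC^\circ\Big)^{-1},\qquad \zeta(u)=\frac1u+\frac\alpha p\operatorname{tr}C^\circ Q(u),\qquad\rho(u)=\zeta(u)+\sigma^2u,$$

$$\Lambda(u)=\frac1cD^{1/2}\big(\alpha M^TQ(u)M+\beta T\big)D^{1/2}.$$

The function $u^2\rho'(u)=-1+\frac cp\operatorname{tr}(Q(u)-I_p)^2+\sigma^2u^2$ is increasing and has a unique zero $u_+$.

**Assumption 3** (Regular edge). *$\|Q(u_+)\|=O(1)$.*

This prevents $C^\circ$ from creating outliers of its own. It is automatic if $\alpha\le0$ or if $\|C^\circ-\tau I_p\|\to0$.

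Let $\ell_j(u)$ be the eigenvalues of $\Lambda(u)$. Since $\Lambda'(u)\succeq0$, the function $\ell_j(u)-1/u$ has slope at least $u^{-2}$. Set

$$r=\#\{j:\ u_+\ell_j(u_+)>1\}\le k-1 .$$

For $j\le r$, let $u_j\in(0,u_+)$ solve $u\ell_j(u)=1$. For $j>r$, put $u_j=u_+$.

**Theorem 1** (Isolated eigenvalues). *Under Assumptions 1–3, $\lambda_j-\rho(u_j)\to0$ almost surely for every fixed $j$. If $j\le r$ and $u_j$ stays away from $u_+$ and from the other $u_l$, then almost surely*

$$\bar J^Tv_jv_j^T\bar J-\frac{-\rho'(u_j)}{u_j^{-2}+y_j^T\Lambda'(u_j)y_j}\,y_jy_j^T\to0,$$

*where $y_j$ is a unit eigenvector of $\Lambda(u_j)$ for the eigenvalue $1/u_j$.*

The criterion is thus necessary as well as sufficient. For two equal classes, the equation for $u_1$ is

$$\frac u{4c}\Big(\alpha(\mu_1-\mu_2)^TQ(u)(\mu_1-\mu_2)+\frac\beta{\sqrt p}\operatorname{tr}(C_1-C_2)^2\Big)=1 .$$

This agrees with [1, Theorem 3] when $C^\circ$ is scalar. For other $C^\circ$, the direction of $\mu_1-\mu_2$ matters and not only its length.

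Our main result describes the eigenvalues that come next.

**Theorem 2** (Edge fluctuations). *Let Assumptions 1–3 hold, and suppose that*

$$\liminf_n\ \min_{j\le k}|u_+\ell_j(u_+)-1|>0. \tag{1}$$

*There is a deterministic $E_n=\rho(u_+)+o(1)$, defined in (7), such that for every fixed $m$,*

$$\Big(\frac2{\rho''(u_+)}\Big)^{1/3}n^{2/3}\big(\lambda_{r+1}-E_n,\dots,\lambda_{r+m}-E_n\big)\ \Rightarrow\ (\chi_1,\dots,\chi_m).$$

*Moreover, for every $\epsilon>0$, with probability tending to one,*

$$\max_{r<j\le r+m}\big(\|\bar J^Tv_j\|^2+\|v_j\|_\infty^2\big)\le n^{-3/4+\epsilon}.$$

The covariances need not commute or be close in operator norm. The lower edge is covered by replacing $f$ with $-f$, provided the hypotheses hold for $-f$.

## III. APPLICATIONS

Ratios of eigenvalue gaps eliminate the centre and the scale, an idea used by Onatski [16] for factor models. Suppose $k\le k_0$ for a known $k_0\ge2$, and set

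$$\mathcal T=\frac{\lambda_1-\lambda_{k_0}}{\lambda_{k_0}-\lambda_{k_0+1}},\qquad \hat r=\#\{j<k_0:\ \lambda_j-\lambda_{k_0}>n^{-1/2}\}.$$

**Corollary 1.** *Under the hypotheses of Theorem 2, $\mathbb P(\hat r=r)\to1$. If $r=0$, then $\mathcal T\Rightarrow(\chi_1-\chi_{k_0})/(\chi_{k_0}-\chi_{k_0+1})$. If $r\ge1$, then $\mathcal T\to\infty$ in probability.*

Indeed $r<k_0$, the $\chi_j$ are almost surely distinct, and (1) keeps $\rho(u_j)-\rho(u_+)$ away from zero for $j\le r$. One can therefore test for informative isolated eigenvalues at a prescribed asymptotic level without estimating any covariance. The null hypothesis includes a single anisotropic Gaussian population satisfying the assumptions.

## IV. CONCLUSION

At a regular edge and away from the threshold, the top of the spectrum consists of $r$ explicit outliers followed by Tracy–Widom eigenvalues. Two questions are not settled here: the fluctuations when (1) fails, and a closed form for $E_n$ to precision $o(n^{-2/3})$. Corollary 1 does not require the latter.

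## APPENDIX: PROOFS

### A. Conventions

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$, uniformly in all parameters.

Translate the data so that $\mu_a=\mu_a^\circ$. For an observation $i$ in class $a$, write $C_i=C_a$ and $C_i^\circ=C_a^\circ$. The arguments of $f$ are $O_\prec(n^{-1/2})$, so we may assume $f^{(4)}$ globally bounded. The variables below then have polynomially bounded moments, and $\prec$ passes to conditional expectations. Passing to subsequences, we take $r$ constant. We assume (1) until Part F.

Two standard facts are used repeatedly.

**(C)** If $\varphi$ is a function of a standard Gaussian vector and $\|\nabla\varphi\|\prec\delta$, then $\varphi-\mathbb E\varphi\prec\delta$. This follows from the $L^q$ Poincaré inequality.

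**(M)** If the rows of an $n\times n$ matrix are martingale differences, with norms $\prec1$ and conditional covariances of norm $\prec1/n$, then its norm is $\prec1$. This is the matrix Freedman inequality [17] after truncation.

Let $e_0=1_n/\sqrt n$, and let $e_1,\dots,e_n$ be the canonical basis. For symmetric $N$, let $[N]$ be its compression to $e_0^\perp$, and let $G(z)=([N]-z)^{-1}$, extended by zero on $e_0$. We call $N$ *thin at $E$ along $v$* if

$$\|G(E+i\eta)v\|^2\prec\eta^{-1/2}\qquad(n^{-1/2}\le\eta\le1).$$

By the resolvent identity, thinness survives perturbations of $[N]$ and $v$ of norm $O_\prec(n^{-1/2})$.

We also use the factorization norm $\|A\|_{\rm fac}$, the infimum of $\max_j\|a_j\|\max_l\|a'_l\|$ over representations $A_{jl}=a_j^Ta'_l$. It lies between $\max|A_{jl}|$ and $\|A\|$, and equals $\max A_{jj}$ if $A\succeq0$.

### B. Interpolating matrices

**Centring.** For $t\in[0,1]$ put $\alpha_t=\alpha-2\beta c\tau(1-t)^2/\sqrt p$ and

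$$F_t(s)=\sqrt p\big(f(s/\sqrt p)-f(0)\big)+\frac{(\alpha_t-\alpha)s}{\sqrt p}=\frac{\alpha_ts+\beta s^2}{\sqrt p}+\frac{\gamma s^3}p+O(s^4p^{-3/2}).$$

This expansion may be differentiated twice. Let $W=[w_1,\dots,w_n]$, and let $X_t$ have columns $x_i(t)=x_i-\frac tn\sum_jw_j$. For $i\neq j$ write

$$s_{ij}=w_i^Tw_j/\sqrt p,\qquad\tilde s_{ij}=x_i(t)^Tx_j(t)/\sqrt p=s_{ij}+d_{ij}/\sqrt p .$$

Let $N(t)$ have diagonal $\alpha\tau$ and off-diagonal entries $F_t(\tilde s_{ij})$. Then $[N(1)]=L$, and for $i\ne j$,

$$N(t)_{ij}=\frac{\alpha_t\tilde s_{ij}+\beta s_{ij}^2}{\sqrt p}+R_{ij},\qquad R_{ij}=\frac{2\beta s_{ij}d_{ij}+\gamma s_{ij}^3}p+O_\prec(p^{-3/2}). \tag{2}$$

Matrices built from such entries have zero diagonal.

The number $d_{ij}$ is a function of $i$ and the class of $j$, plus the symmetric term, each $O_\prec(1)$. Also $\|(s_{ij})\|\prec\sqrt n$. By oddness, (C), and (M) applied to the lower triangle, $\|(s_{ij}^3)\|\prec\sqrt n$. Since $X_tP$ does not depend on $t$, we get

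$$\|R\|\prec n^{-1/2},\qquad\|[N(t)]-[N(0)]\|\prec n^{-1/2}. \tag{3}$$

From now on $R$ is taken at $t=0$. It is always a function of $W$.

**Quadratic features.** Put $\mathfrak b=\beta p^{-3/2}$. The matrix $w_iw_i^T-C_i$ is centred and uncorrelated with $w_i$. Its covariance operator on symmetric matrices is $\Sigma_i:B\mapsto2C_iBC_i$.

For $0\le m\le n$, let $Y_i=w_iw_i^T-C_i$ if $i>m$. If $i\le m$, let $Y_i$ be a centred Gaussian symmetric matrix of covariance $\Sigma_i$, independent of everything else. For $i$ in class $a$ and $j\ne i$, define

$$H_{ij}=\frac{\alpha_0}pw_i^Tw_j+\mathfrak b\langle Y_i,Y_j\rangle+R_{ij},\qquad H_{ii}=h_0:=\alpha\tau-\mathfrak b\|C^\circ\|_F^2,$$

$$\Psi_{ib}=\frac{\alpha_0}c\mu_b^T\Big(w_i+\frac{\mu_a}2\Big)+n\mathfrak b\Big\langle C_b^\circ,Y_i+\frac{C_a^\circ}2\Big\rangle,$$

$$N^m=H+\tfrac1n(\Psi J^T+J\Psi^T),\qquad U=n^{-1/2}[\Psi,J,1_n].$$

Off the diagonal, $N(0)_{ij}-N^0_{ij}=\delta_i+\delta_j$, where $\delta_i=\mathfrak b\langle Y_i+C_i^\circ+C^\circ/2,C^\circ\rangle$. Compression annihilates the full matrix $(\delta_i+\delta_j)$. Comparing diagonals gives

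$$\|[N(0)]-[N^0]\|\prec n^{-3/4}. \tag{4}$$

**One row.** Fix $i$ and condition on $(w_j,Y_j)_{j\ne i}$. Let $h$ be row $i$ of $[H,U]$ with $H_{ii}$ deleted. Let $\mathbb E_i$ and $\mathbb E_i'$ integrate over observation $i$ with the true and the Gaussian $Y_i$, respectively.

Write $w_i=C_i^{1/2}g$, and let $R_i$ be row $i$ of $R$, padded with zeros. Then

$$v^Th=v^T\bar h+\mathsf a(v)^Tg+y(\mathsf B(v))+v^TR_i .$$

Here $\bar h$ is deterministic, is supported on the last $2k+1$ coordinates, and has norm $O(n^{-1/2})$. The maps $\mathsf a$ and $\mathsf B$ are linear. Under $\mathbb E_i$, $y(B)=g^TBg-\operatorname{tr}B$. Under $\mathbb E_i'$, $y$ is a Gaussian process with the same covariance, independent of $g$. Uniformly in $v$,

$$\|\mathsf a(v)\|+\|\mathsf B(v)\|_F+\|\mathsf B(v)g\|\prec n^{-1/2}\|v\|,\qquad\|\mathsf B(v)\|\prec n^{-1/2}\|v\|_\infty. \tag{5}$$

To see this, note that the true features contribute $W\operatorname{diag}(v)W^T-\sum v_jC_j$ to $\sum v_jY_j$, with $\|W\|\prec\sqrt n$ and $w_j^Tw_i\prec\sqrt n$. The Gaussian features contribute a matrix of norm $\prec\sqrt n\|v\|$, by a net argument. The coordinates from $U$ are checked directly. By (3), (5) and (M), $\|N^m\|+\|U\|\prec1$.

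**Lemma 1.** *Let $v,A,A_1,\dots,A_q$ be independent of observation $i$, with $q$ fixed.*

*(a) Under either law, with or without $R$, we have $v^Th\prec n^{-1/2}\|v\|$ and $h^TAh\prec\|A\|_1/n$. Also $h^TAh$ is within $O_\prec(\|A\|_F/n)$ of its conditional mean.*

*(b) $(\mathbb E_i-\mathbb E_i')\prod_lh^TA_lh\prec n^{-1}\prod_l\|A_l\|_{\rm fac}$.*

*Proof.* As a function of $(s,d)=(s_{ij},d_{ij})$,

$$\partial_sR_{ij}=\frac{2\beta d+3\gamma s^2}p+O_\prec(p^{-3/2}),\qquad\partial_dR_{ij}=\frac{2\beta s}p+O_\prec(p^{-3/2}). \tag{6}$$

By (2), (5) and (6), the conditional mean and the Jacobian of $h$ have norm $\prec n^{-1/2}$. Thus (C) gives the first claim of (a), and the singular value decomposition gives the second. The gradient of $h^TAh$ is $\prec n^{-1/2}\|(A+A^T)h\|\prec\|A\|_F/n$, which gives the third.

For (b), take the $A_l$ real with $\|A_l\|_{\rm fac}\le1$. Projecting a factorization on an independent Gaussian vector gives $A_l=\mathbb E\,vv'^T$ with $\|v\|_\infty,\|v'\|_\infty\prec1$. It therefore suffices to treat a product of an *even* number of forms $v^Th$ with $\|v\|_\infty\le1$. Write each as $\mathsf a^Tg+y(\mathsf B)+\varrho$, where $\varrho=v^T(\bar h+R_i)$. By (5), $\|\mathsf a\|,\|\mathsf B\|_F\prec1$ and $\|\mathsf B\|\prec n^{-1/2}$.

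We claim that $\varrho\prec n^{-1/2}$, and that $(Bg)^T\nabla_g\varrho\prec n^{-1}$ for any fixed $B$ with $\|B\|\prec n^{-1/2}$. For $j$ in class $b$, $d_{ij}$ is $\mu_b^Tw_i$ plus a term independent of $g$. So $\sum v_js_{ij}$ and $\sum v_js_{ij}d_{ij}$ are $\prec\sqrt n$. The same holds for $\sum v_js_{ij}^3$, by oddness and (C). This proves the first bound.

In the direction $Bg$, the derivatives $\dot s_{ij}$ and $\dot d_{ij}$ are linear forms in $g$ of size $\prec n^{-1/2}$, and $\dot d_{ij}$ depends on $j$ only through its class. Hence $\sum v_js_{ij}\dot d_{ij}\prec1$. Since $\|BC_i^{1/2}W\|\prec1$, also $\sum v_jd_{ij}\dot s_{ij}\prec1$. Finally, $\sum v_js_{ij}^2\dot s_{ij}$ is odd with gradient $\prec1$, so it is $\prec1$. With (6), the claim follows.

Now expand the product according to the number of factors $\varrho$.

*Two or more factors.* These terms are $\prec1/n$.

*One factor.* These terms have the form $\Theta\prod y(\mathsf B_l)$, where $\Theta=\varrho\prod\mathsf a_l^Tg$ obeys the same two bounds as $\varrho$. We use

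$$\mathbb E_i[y(B)\varphi]=\mathbb E_i[(Bg)^T\nabla\varphi],\qquad g^T\mathsf B_l\mathsf B_{l'}g=\operatorname{tr}\mathsf B_l\mathsf B_{l'}+O_\prec(n^{-1/2}).$$

Up to $O_\prec(1/n)$, they give Wick's recursion for the factors $y$. The same recursion holds exactly under $\mathbb E_i'$.

*No factor.* Under $\mathbb E_i$, a joint cumulant of order $q'\ge2$ of the forms $\mathsf a_l^Tg+y(\mathsf B_l)$ is a linear combination, over orderings, of

$$\operatorname{tr}(\mathsf B_1\cdots\mathsf B_{q'})\quad\text{and}\quad\mathsf a_1^T\mathsf B_2\cdots\mathsf B_{q'-1}\mathsf a_{q'}.$$

It is therefore $\prec n^{1-q'/2}$. Means vanish and covariances agree under the two laws. A partition of an even set without singletons is a pairing, or has a block of size at least four, or has two blocks of size three. The difference is thus $\prec1/n$. ∎

### C. The reference model

Write $N^n=V+S$, where $S_{ij}=\mathfrak b\langle Y_i,Y_j\rangle$ for $i\neq j$ and $S_{ii}=0$. Then $V$ depends only on $W$ and on the numbers $\langle Y_i,C_b^\circ\rangle$. The map $B\mapsto ABA^T$ on symmetric matrices has trace $((\operatorname{tr}A)^2+\operatorname{tr}A^2)/2$. Hence

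$$\varsigma_{ij}:=\mathfrak b^2\operatorname{tr}\Sigma_i\Sigma_j=\frac{\sigma^2+o(1)}n,\qquad\operatorname{tr}\Sigma_i\Sigma_j\Sigma_l\asymp n^2 .$$

**Lemma 2.** *There is a symmetric matrix $S'$, independent of $V$, with independent $\mathcal N(0,\varsigma_{ij})$ entries below a zero diagonal, such that $\|S-S'\|\prec n^{-1/2}$.*

*Proof.* Condition on $W$, on all $\langle Y_l,C_b^\circ\rangle$, and on $Y_1,\dots,Y_{i-1}$. Then $(S_{ij})_{j<i}$ is Gaussian, and its mean has entries $\prec n^{-3/2}$. Its covariance is $(\mathfrak b^2\langle Y_j,\Sigma_i'Y_l\rangle)_{j,l<i}$, where $\Sigma_i'$ is deterministic and $\Sigma_i-\Sigma_i'$ is bounded of rank at most $k$.

By the Hanson–Wright inequality and a net argument, this covariance is $\operatorname{diag}_j(\varsigma_{ij})+O_\prec(n^{-3/2})$ in norm. Its square root is therefore $\operatorname{diag}_j(\varsigma_{ij}^{1/2})+O_\prec(1/n)$. Define row $i$ of $S'$ by applying the diagonal square root to the standardized row of $S$. Then apply (M) to $\sqrt n$ times the centred error. ∎

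This coupling is too coarse for Theorem 2, because $S$ has non-negligible third cumulants on triangles. We reproduce them by a jump process. Put

$$\kappa=\operatorname{sgn}(\beta)\,n^{-1/2}\log^4n,\qquad\pi_{ijl}=\mathfrak b^3\kappa^{-3}\operatorname{tr}\Sigma_i\Sigma_j\Sigma_l\asymp n^{-1}\log^{-12}n .$$

The symmetric matrix $Z_\nu$, $0\le\nu\le1$, starts at zero. For each triple $i<j<l$, at rate $\pi_{ijl}$, its entries $ij,jl,li$ jump by $\kappa(\varepsilon_1,\varepsilon_2,\varepsilon_1\varepsilon_2)$, with fresh uniform signs. Let $\partial_{ij}$ be the derivative in the symmetric entry $ij$. By Taylor's formula, the generator is

$$\frac12\sum_{i<j}\tilde\varsigma_{ij}\partial_{ij}^2+\sum_{i<j<l}\kappa^3\pi_{ijl}\,\partial_{ij}\partial_{jl}\partial_{li},\qquad\tilde\varsigma_{ij}=\kappa^2\sum_l\pi_{ijl}=O\Big(\frac1{n\log^4n}\Big),$$

up to fourth derivatives with total weight $O(\kappa^4\sum\pi_{ijl})\prec1$.

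Let $\sigma_*^2=n\min_{i\ne j}(\varsigma_{ij}-\tilde\varsigma_{ij})=\sigma^2+o(1)$. Let $\Xi_\nu$ be symmetric with zero diagonal and independent centred Gaussian entries of variance $\varsigma_{ij}-\nu\tilde\varsigma_{ij}-\sigma_*^2/n$. Let $\Omega$ be GOE. With $V,Z,\Xi_\nu,\Omega$ independent, set

$$V_\nu=V+Z_\nu+\Xi_\nu,\qquad\hat N_\nu=V_\nu+\sigma_*\Omega,\qquad g_\nu(x)=\tfrac1n\operatorname{tr}(x-[V_\nu])^{-1}.$$

**Lemma 3.** *For a small fixed $\epsilon>0$, let $u\le u_++\epsilon$ stay away from $0,u_1,\dots,u_r$. W.o.p., $[V_\nu]$ has no eigenvalue within a fixed distance of $\zeta(u)$, it has exactly $\#\{j\le r:u_j<u\}$ eigenvalues above $\zeta(u)$, and $g_\nu(\zeta(u))=u+o(1)$.*

*Proof.* The matrix Bernstein inequality and the usual Gaussian norm bound give $\|Z_\nu\|+\|\Xi_\nu\|=o(1)$ w.o.p. So $V_\nu$ is within $o(1)$ of $(\alpha X_0^TX_0+\beta JTJ^T)/p$. By (C), it suffices to prove the claims for the latter matrix with probability tending to one.

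We first reduce to a common covariance. Write $w_i=C_i^{1/2}g_i$ and $\mathsf G=[g_1,\dots,g_n]$. The Powers–Størmer inequality gives $\|C_a^{1/2}-(C^\circ)^{1/2}\|_F^2\le\|C_a^\circ\|_1=O(p^{3/4})$. So there is an orthogonal projector $OO^T$ of rank $o(p)$ on whose kernel all these differences have norm $o(1)$. Then

$$W=(C^\circ)^{1/2}(I-OO^T)\mathsf G+\Upsilon\tilde{\mathsf G}+o(\sqrt n),$$

where $\Upsilon=[\sqrt{c_a}\,C_a^{1/2}O]_a$ and $\tilde{\mathsf G}$ stacks the blocks $c_a^{-1/2}O^T\mathsf G\operatorname{diag}(j_a)$.

The $o(n)$ rows of $\tilde{\mathsf G}/\sqrt n$ and the columns of $\bar J$ have Gram matrix $I+o(1)$. The same holds with $\tilde{\mathsf G}$ replaced by an independent standard Gaussian matrix $\mathsf G'$. Hence an orthogonal map of $\mathbb R^n$, fixing $J$ and independent of $(I-OO^T)\mathsf G$, takes $\tilde{\mathsf G}$ to $\mathsf G'+o(\sqrt n)$. After this rotation, $W$ is within $o(\sqrt n)$ of a matrix with i.i.d. Gaussian columns of covariance

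$$(C^\circ)^{1/2}(I-OO^T)(C^\circ)^{1/2}+\Upsilon\Upsilon^T=C^\circ+o(1).$$

We may thus take the columns i.i.d. $\mathcal N(0,C^\circ)$, keeping $M$ and $T$ unchanged.

Let $W_2$ be the restriction of $W$ to the orthogonal complement of the range of $J$, and put $\Gamma=W_2^TW_2/p$. On our range of $u$, $Q$ is bounded and $\zeta'$ is bounded above by a negative constant. The classical theory of sample covariance matrices outside the support ([18, Ch. 6], [15]) then gives the following, in probability:

- $\zeta(u)-\lambda_1(\alpha\Gamma)$ is bounded below by a positive constant;
- $\frac1n\operatorname{tr}(\zeta(u)-\alpha\Gamma)^{-1}=u+o(1)$;
- $\tilde Q=I+\frac\alpha pW_2(\zeta(u)-\alpha\Gamma)^{-1}W_2^T$ equals $Q(u)+o(1)$ in bounded deterministic bilinear forms and normalized traces.

Take the Schur complement of this block at $\zeta(u)$. The restriction of $W$ to the range of $J$ is independent of $\tilde Q$, so it contributes $\frac\alpha p\operatorname{tr}C^\circ Q(u)\,I+o(1)$. In the coordinates $\bar J$, the complement is therefore $\Lambda(u)-u^{-1}I+o(1)$ on $(D^{1/2}1_k)^\perp$. Additivity of inertia gives the count. Applying it on both sides of $u$ gives the gap, and interlacing gives $g_\nu$. ∎

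Let $\mathcal I$ be a small interval of fixed length centred at $\zeta(u_+)$. For $x\in\mathcal I$, cut off $\lambda\mapsto(x-\lambda)^{-1}$ smoothly near $\mathcal I$ and near infinity. This gives $\varphi_x$ with $g_\nu(x)=\frac1n\operatorname{tr}\varphi_x([V_\nu])$ w.o.p. Define

$$E_n=\min_{x\in\mathcal I}\Big(x+\frac{\sigma_*^2}n\,\mathbb E\operatorname{tr}\varphi_x([V_1])\Big). \tag{7}$$

Call $E$ *admissible* if $E=E_n$, or if $E=\rho(u)$ with $u<u_+$ staying away from $0,u_1,\dots,u_r,u_+$.

**Lemma 4.** *We have $E_n=\rho(u_+)+o(1)$, and $[\hat N_1]$ satisfies the convergence in law of Theorem 2. At an admissible $\rho(u)$, w.o.p., $[\hat N_\nu]$ has a gap of fixed width with $\#\{j\le r:u_j<u\}$ eigenvalues above it. At every admissible $E$, $\hat N_\nu$ is thin along any $v$ independent of $[\Omega]$ given $V_\nu$, with $\|v\|\prec1$.*

*Proof.* We first show that $\operatorname{tr}\varphi_x([V_\nu])$ is within $O_\prec(1)$ of its mean. By (6), the derivative of $V_\nu$ along a unit direction of the underlying Gaussian variables has Frobenius norm $\prec n^{-1/2}$. Since $\|\varphi_x'([V_\nu])\|_F=O(\sqrt n)$, (C) handles these variables.

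For the jumps, resample one triple at a time. Each entry meets $O_\prec(1)$ jumps, so the squared changes sum to $O_\prec(\kappa^2\|\varphi_x'([V_\nu])\|_F^2+n^2\kappa^4)\prec1$. The $L^q$ Efron–Stein inequality [19] bounds the centred $L^q$ norm by a constant times the $L^q$ norm of the square root of this sum. This proves the concentration.

In the $\nu$-derivative of the mean, the second-order terms of $Z_\nu$ and $\Xi_\nu$ cancel. The rest is $O(|\kappa|^3\sum\pi_{ijl})=O(\sqrt n)$. Put $\mathcal H(x)=x+\sigma_*^2g_\nu(x)$ and $\mathsf E_\nu=\min_{\mathcal I}\mathcal H$. A net in $x$ gives

$$\mathsf E_1-E_n\prec1/n,\qquad\mathsf E_\nu-E_n\prec n^{-1/2}. \tag{8}$$

Now condition on $V_\nu$. By Lemma 3 and analyticity, $\mathcal H\circ\zeta=\rho+o(1)$, together with derivatives. So $\mathcal H$ has a non-degenerate minimum at $\zeta(u_+)+o(1)$. Since $\zeta'(u_+)=-\sigma^2$, its second derivative there is $\rho''(u_+)/\sigma^4+o(1)$.

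The Dyson equation of $[\hat N_\nu]$ has the solution $\mathsf M(z)=([V_\nu]-x(z))^{-1}$, where $\mathcal H(x(z))=z$ and $\Im x(z)\geq\Im z$. The gaps of its density are the images under $\mathcal H$ of the intervals where $\mathcal H'>0$ [20]. By the residue theorem, the number of eigenvalues predicted above such a point $\mathcal H(x)$ is the number of eigenvalues of $[V_\nu]$ above $x$.

Consequently $\mathsf E_\nu$ is a right edge with $r$ eigenvalues predicted above it. At distance $y$ below it, the density is asymptotic to $\mathsf g^{3/2}\sqrt y/\pi$, with $\mathsf g^3=2/\rho''(u_+)+o(1)$. Near this edge, $\mathsf M$ is bounded and $\|\Im\mathsf M(z)\|=O(|z-\mathsf E_\nu|^{1/2})$.

For a bounded deformation of the GOE with such an edge, [12, Theorem 2.6, Corollary 2.9, Theorem 2.11] give three facts:

- near the edge, $v^T(G-\mathsf M)v\prec\sqrt{\|\Im\mathsf M\|/(n\eta)}+1/(n\eta)$ for deterministic unit $v$ and $\eta=\Im z\ge n^{-1+\epsilon}$;
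- w.o.p., the predicted eigenvalue count is exact at points a fixed distance from the support;
- the eigenvalues at the edge, centred at $\mathsf E_\nu$ and multiplied by $\mathsf gn^{2/3}$, converge jointly to $(\chi_j)$.

With (8) and $\eta\|Gv\|^2=\Im\,v^TGv$, these prove the lemma. ∎

### D. Resolvent bounds

For $N=N^m$ and $z=x+i\eta$, define

$$\mathbf G(z)=\begin{bmatrix}H-z&U\\U^T&-\mathsf J\end{bmatrix}^{-1},\qquad\mathsf J=\begin{bmatrix}0&I_k&0\\I_k&0&0\\0&0&0\end{bmatrix}.$$

Let $\Pi$ project on the first $n$ coordinates. Block elimination shows that $\det\mathbf G^{-1}=\pm\det([N]-z)$ and that $\|\mathbf G\|\prec1/\eta$ for bounded $z$. It also shows that the columns of $\Pi\mathbf G$ are the vectors $Ge_j$, the vectors $\pm Gv$ with $v$ a column of $n^{-1/2}[\Psi,J]$, and $e_0-GNe_0$. Moreover,

$$\Im\mathbf G=\eta\,\mathbf G\Pi\mathbf G^*,\qquad\partial_z\mathbf G=\mathbf G\Pi\mathbf G .$$

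Let $\mathcal G$ be the inverse obtained after deleting row and column $i$. It corresponds to the compression of $N$ to $\{e_0,e_i\}^\perp$, and it is the same for $N^{i-1}$ and $N^i$. With $q=h^T\mathcal Gh$,

$$\mathbf G_{ii}^{-1}=h_0-z-q,\qquad\mathbf G_{jl}-\mathcal G_{jl}=\frac{\mathbf G_{ji}\mathbf G_{il}}{\mathbf G_{ii}}=\mathbf G_{ii}(\mathcal Gh)_j(\mathcal Gh)_l. \tag{9}$$

**Lemma 5.** *Let $n^{-1}\le\eta\le1$, $\phi\ge\eta$ and $\mathcal K\ge1$. Suppose that*

$$\max_j\Im\mathbf G_{jj}(z)\prec\phi,\qquad\int_\eta^1\max_j\Im\mathbf G_{jj}(x+iy)\,\frac{dy}y\prec\mathcal K .$$

*Then, up to fixed powers of $\mathcal K$, and with or without $R$,*

$$|\mathbf G_{ii}|^{\pm1}+\|\mathcal G\|_{\rm fac}\prec1,\qquad\|\Im\mathcal G\|_{\rm fac}\prec\phi,\qquad\|\mathcal Ge_j\|^2\prec\phi/\eta,$$

*and $q$ is within $O_\prec(\sqrt{\phi/(n\eta)})$ of its conditional mean.*

*Proof.* We have $\|\mathbf G\Pi\mathbf G\|_{\rm fac}\le\max_j\Im\mathbf G_{jj}/\eta$. Integrating from $x+i$ gives $\|\mathbf G\|_{\rm fac}\prec\mathcal K$. The inequality

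$$|\lambda-z|^{-1}\le O(1)\Big(1+\int_\eta^1|\lambda-x-iy|^{-2}dy\Big) \tag{10}$$

gives $\|G\|_1\prec n\mathcal K$. By interlacing, and because the border has bounded rank, $\|\mathcal G\|_1\prec n\mathcal K+1/\eta$. Lemma 1(a) and (9) now give $\mathbf G_{ii}^{-1}\prec\mathcal K$. The second identity in (9) transfers the bounds on $\|\mathbf G\|_{\rm fac}$ and on the columns to $\mathcal G$. The bound on $\Im\mathcal G\succeq0$ follows from its diagonal. The last claim is Lemma 1(a). ∎

**Lemma 6.** *At every admissible $E$, each $N^m$ is thin along the $e_j$, the columns of $U$, and $N^me_0$. Each $N(t)$ is thin along the $e_j$ and the columns of $\bar J$.*

*Proof.* The second claim follows from the first by (3) and (4). By Lemma 2, $N^n$ is within $O_\prec(n^{-1/2})$ of a copy of $\hat N_0$. Since $\Omega e_0$ is independent of $[\Omega]$, Lemma 4 settles the case $m=n$.

For the other $m$ we may delete $R$, by (3). The first two moments of $h$ then agree under $\mathbb E_i$ and $\mathbb E_i'$. We must show that

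$$\mathcal X:=\eta^{-1/2}\,\Im\mathbf G_{jj}(E+i\eta)\prec1$$

for all $j$, including the border indices. This holds at $\eta=1$. Since $\eta\Im\mathbf G_{jj}$ increases with $\eta$, it suffices to treat $\eta\ge n^{-1/2+\epsilon}$ for each small $\epsilon$.

Suppose the bound holds for all $m$ at scales above $\min(1,n^\delta\eta)$, where $\delta$ is small relative to $\epsilon$. By monotonicity, Lemma 5 applies with $\mathcal K=n^{3\delta/2}$ and $\phi=\mathcal K\sqrt\eta$. We suppress fixed powers of $\mathcal K$, and put

$$\psi^2=n^{-1}\eta^{-1/2},\qquad\bar q=\mathbb E_iq,\qquad\Delta=h_0-z-\bar q .$$

Compare $N^{i-1}$ with $N^i$. If $j=i$, then $\mathbf G_{ii}=1/\Delta+O_\prec(\psi)$ for both, so $\mathcal X$ changes by $o(1)$.

If $j\ne i$, put $v=\mathcal Ge_j$, $\xi=v^T(h-\bar h)$ and $q^\circ=(h-\bar h)^T\mathcal G(h-\bar h)$. Then $\xi$ and $q-\bar q$ are $\prec\psi$, while $v^T\bar h\prec n^{-1/2}$ and $\bar h^T\mathcal G(h-\bar h)\prec n^{-1/2}\psi$. By (9),

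$$\mathbf G_{jj}-\mathcal G_{jj}=\frac{(v^Th)^2}\Delta+\frac{\xi^2(q^\circ-\mathbb E_iq^\circ)}{\Delta^2}+O_\prec(\psi^2n^{-1/2}).$$

The first term has the same mean under both laws. For the second, the means differ by $\Delta^{-2}\sum_{l,l'}\mathcal G_{ll'}\operatorname{cum}(\xi,\xi,h_l,h_{l'})$.

Represent $\mathcal G$ by vectors with entries $\prec1$, and expand the cumulant as in Lemma 1. By (5), $\|\mathsf a(v)\|$ and $\|\mathsf B(v)\|_F$ are $\prec\psi$. So each term containing the matrix $\mathsf B$ of one of the last two arguments is $\prec\psi^2n^{-1/2}$. The only other term is

$$\sum_{l,l'}\mathcal G_{ll'}\,\mathsf a(e_l)^T\mathsf B(v)^2\mathsf a(e_{l'})\prec\frac{\|\mathcal G\|\,\|\mathsf B(v)\|_F^2}n\prec\frac{\psi^2}{n\eta}\le\psi^2n^{-1/2}.$$

Now $\psi^2/\sqrt\eta=1/(n\eta)\le n^{-1/2-\epsilon}$. So the increment of $\mathcal X$ over its value for the minor is $\prec n^{-1/2-\epsilon}$, and its two conditional means differ by $O_\prec(n^{-1-\epsilon})$. Choose $\delta$ so that the suppressed powers of $\mathcal K$ are at most $n^{\epsilon/4}$. By Taylor's formula, each fixed moment $\mathbb E\mathcal X^{2l}$ changes by at most $n^{-1}(1+\mathbb E\mathcal X^{2l})$ at each step $i\ne j$.

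Starting from $m=n$, Gronwall's and Markov's inequalities give $\mathcal X\prec1$ for all $m$. The induction on scales ends after $O(1/\delta)$ rounds. ∎

### E. Comparison of eigenvalues

Fix an admissible $E$. Write $N\approx N'$ if, for any fixed finite list of indices $i_l$ and any points $E_l=E+O(n^{-1/2})$,

$$\mathbb P\big(\lambda_{i_l}([N])\le E_l\ \ \forall l\big)\le\mathbb P\big(\lambda_{i_l}([N'])\le E_l+O(n^{-0.68})\ \ \forall l\big)+o(1),$$

and the same holds with $N$ and $N'$ exchanged.

**Proposition 1.** *$N(1)\approx\hat N_1$.*

*Proof.* Put $\eta=n^{-0.7}$ and $\vartheta=n^{-3/4}/\eta=n^{-1/20}$. Let $\theta$ be the distribution function with density proportional to $\prod_{a=1}^{30}(x^2+a^2\eta^2)^{-1}$. For $|x|\ge n^{-0.68}$, it differs from $1_{x>0}$ by $o(1/n)$. Take a smooth non-increasing function $\iota$ with $\iota=1$ below $-2/3$ and $\iota=0$ above $-1/3$. Set

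$$\Phi(N)=\prod_l\iota\big(\operatorname{tr}\theta([N]-E_l)-i_l\big).$$

Then $\Phi$ lies between the indicators of the events $\{\lambda_{i_l}\le E_l\mp n^{-0.68}\ \forall l\}$. So $N\approx N'$ follows if $\mathbb E\Phi(N)-\mathbb E\Phi(N')\to0$ for all such $\Phi$. By partial fractions, $\Phi$ is a function, with bounded derivatives, of finitely many quantities $\Im\operatorname{tr}\log([N]-z)$, where $z=E_l+ia\eta$.

Suppose $N$ is thin along $v$, with $\|v\|\prec1$. The spectral theorem gives $y\|G(E_l+iy)v\|^2\prec n^{-3/4}/y$ for $y\le n^{-1/2}$. With (10), at these points $z$,

$$v^T(\Im G)v\prec\vartheta,\qquad\int_\eta^1\|G(E_l+iy)v\|^2dy\prec1,\qquad v^T|G|v\prec1. \tag{11}$$

**Step 1: $N(1)\approx N(0)$.** Put $A_i=C_i-tC^\circ$. The cross-covariance of $x_i(t)$ and $x_j(t)$ has $t$-derivative $-(A_i+A_j)/n$.

Let $\xi\sim\mathcal N(0,I_p/n)$ be independent of the data. Let $N_1$ and $N_2$ be the derivatives of $N(t)$ when the data move in the directions $(A_i\xi)_i$ and $(\xi)_i$. Let $N_{12}$ be the mixed second derivative. Gaussian interpolation gives

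$$\frac d{dt}\mathbb E\Phi=\mathbb E\,\Phi'\Big[\frac{\dot\alpha_t}{\sqrt p}(\tilde s_{ij})-\mathbb E_\xi N_{12}\Big]-\mathbb E\,\Phi''[N_1,N_2]. \tag{12}$$

Here $\Phi'[B]$ is a bounded combination of terms $\operatorname{tr}(B\,\Im G)$. Likewise, $\Phi''[B,B']$ is a bounded combination of products of two such terms and of terms $\Im\operatorname{tr}(GBGB')$.

For $i\ne j$, writing $x_i$ for $x_i(t)$,

$$(\mathbb E_\xi N_{12})_{ij}=F_t''(\tilde s_{ij})\frac{(A_ix_j+A_jx_i)^T(x_i+x_j)}{np}+F_t'(\tilde s_{ij})\frac{\operatorname{tr}(A_i+A_j)}{n\sqrt p}.$$

The first term is a constant of size $O(n^{-3/2})$ depending on the two classes, plus $O_\prec(n^{-2})$. In the second, $\frac1n\operatorname{tr}A_i=(1-t)c\tau+O(n^{-1/2})$. Also,

$$\tilde s_{ij}^2=\tfrac1p\operatorname{tr}C_iC_j+\tfrac1p\langle w_iw_i^T-C_i,w_jw_j^T-C_j\rangle+O_\prec(n^{-1/2}),$$

and the middle terms form a matrix of norm $\prec\sqrt n$, by (5) and (M). Therefore, in operator norm,

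$$\mathbb E_\xi N_{12}=\frac{4\beta c\tau(1-t)}p(\tilde s_{ij})+\bar JB_0\bar J^T+O_\prec(1/n),\qquad\|B_0\|=O(1).$$

The leading term cancels in (12), by the choice of $\alpha_t$. By Lemma 6 and (11), the rest contributes $O_\prec(\vartheta)$.

Each of $N_1,N_2$ is a sum of boundedly many matrices $B\operatorname{diag}(d)$ and their transposes. Here $B=p^{-1/2}\operatorname{diag}(j_a)(F_t'(\tilde s_{ij}))$, and, given the data, $d$ is centred Gaussian with covariance of norm $\prec1$. We have $B=\alpha_tj_a1_n^T/p+O_\prec(n^{-1/2})$ in norm. So for $S_1,S_2\succeq0$ depending on the data,

$$\mathbb E_\xi\|S_1^{1/2}B\operatorname{diag}(d)S_2^{1/2}\|_F^2\prec\operatorname{tr}(B^TS_1B)\max_j(S_2)_{jj}\prec\frac{\operatorname{tr}S_1+j_a^TS_1j_a}n\max_j(S_2)_{jj}.$$

Take $\{S_1,S_2\}=\{\Im G,|G|\}$ in both orders. By Cauchy–Schwarz and (11), $\mathbb E_\xi|\Im\operatorname{tr}(GN_1GN_2)|\prec\vartheta$. Similarly,

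$$\mathbb E_\xi|\operatorname{tr}(B\operatorname{diag}(d)\,\Im G)|^2\prec\sum_j(\Im G)_{jj}(B^T(\Im G)B)_{jj}\prec\vartheta^2 .$$

Thus (12) is $O_\prec(\vartheta)$.

**Step 2: $N(0)\approx N^n$.** By (4), $N(0)\approx N^0$. Now compare $N^{i-1}$ with $N^i$. By (9), $\Im\operatorname{tr}\log([N]-z)$ equals its value for the common minor plus $\arg(h_0-z-q)$. Given the minor, $\Phi$ is therefore the same function of the finitely many pairs $(\Re q,\Im q)$ under both laws.

By Lemma 6 and (11), Lemma 5 applies with $\mathcal K=1$ and $\phi=\vartheta$. Put $\bar q=\mathbb E_i'q$ and $\Delta=h_0-z-\bar q$. By Lemma 1(b), $\mathbb E_iq-\bar q\prec1/n$. Hence, under both laws,

$$q-\bar q\prec n^{-7/40},\qquad|\Delta|^{\pm1}\prec1,\qquad\Im\Delta\prec\vartheta .$$

Expand $\Phi$ at $\bar q$ to order five. The remainder is $\prec n^{-21/20}=\vartheta/n$, and all coefficients are $\prec1$.

Consider a non-constant monomial. If it contains a factor $\Im(q-\bar q)$, its two means differ by $O_\prec(\vartheta/n)$, by Lemma 1(b) and $\|\Im\mathcal G\|_{\rm fac}\prec\vartheta$. Otherwise its two means differ by $O_\prec(1/n)$. In that case its coefficient is $\prec\vartheta$, because the derivatives of $\arg\Delta$ in the real direction are multiples of $\Im\Delta^{-l}$.

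Each replacement thus costs $O_\prec(\vartheta/n)$, and the total is $O_\prec(\vartheta)$.

**Step 3: $N^n\approx\hat N_1$.** Consider $V+tS+Z_{1-t^3}+\Xi'_t$. Here $\Xi_t'$ is an independent centred symmetric Gaussian matrix with independent entries. Their variances are $(1-t^2)\varsigma_{ij}-(1-t^3)\tilde\varsigma_{ij}\ge0$ off the diagonal and $2(1-t)\sigma_*^2/n$ on it. This path has the law of $N^n$ at $t=1$ and of $\hat N_1$ at $t=0$.

By Lemma 2, the path is within $O_\prec(n^{-1/2})$ of a copy of $\hat N_{1-t^3}$, so it is thin along the $e_j$. By (11), $G_{jl}\prec1$ and $\Im G_{jl}\prec\vartheta$. Entry derivatives of $\Im\operatorname{tr}\log([N]-z)$ are sums of imaginary parts of products of entries of $G$. So *every entry derivative of $\Phi$ of fixed positive order is $\prec\vartheta$*. This remains true after adding any fraction of a jump.

Let $\Theta$ be such a derivative, and let $\mathcal A$ be a product of boundedly many operators $\Sigma_l$. On functions of the path,

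$$\nabla_{Y_i}=\mathfrak b\sum_{l\ne i}(tY_l+C_l^\circ)\,\partial_{il}+2\mathfrak bC_i^\circ\,\partial_{ii}.$$

Gaussian integration by parts gives

$$\mathbb E\big[(\langle Y_i,\mathcal AY_j\rangle-1_{i=j}\operatorname{tr}\Sigma_i\mathcal A)\Theta\big]=t\mathfrak b\sum_{l\ne i}\mathbb E\big[\langle Y_l,\Sigma_i\mathcal AY_j\rangle\,\partial_{il}\Theta\big]+O_\prec(n^{-1/2}\vartheta). \tag{13}$$

The error comes from the terms containing $C_l^\circ$. One more integration by parts, in $Y_j$, turns them into $O(n^2)$ terms of size $\prec\mathfrak b^2\sqrt n\,\vartheta$.

Apply (13) three times to $\frac{\mathfrak b}2\sum_{i\neq j}\mathbb E[\langle Y_i,Y_j\rangle\partial_{ij}\Phi]$. The errors total $O_\prec(\vartheta)$. The last remainder is $\mathfrak b^4$ times a sum over five indices. Its inner products are $\prec n$ for distinct indices and $\prec n^2$ for equal ones, so it is $\prec\vartheta$ too. The trace terms leave

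$$\sum_{i<j}\mathbb E[S_{ij}\partial_{ij}\Phi]=t\sum_{i<j}\varsigma_{ij}\,\mathbb E\partial_{ij}^2\Phi+3t^2\sum_{i<j<l}\kappa^3\pi_{ijl}\,\mathbb E\partial_{ij}\partial_{jl}\partial_{li}\Phi+O_\prec(\vartheta).$$

There are two other contributions to $\frac d{dt}\mathbb E\Phi$. The jump process contributes $-3t^2$ times its generator. The matrix $\Xi'_t$ contributes

$$\frac12\sum_{i<j}(-2t\varsigma_{ij}+3t^2\tilde\varsigma_{ij})\,\mathbb E\partial_{ij}^2\Phi+O_\prec(\vartheta).$$

All displayed second- and third-order terms cancel. Hence $\frac d{dt}\mathbb E\Phi\prec\vartheta$. ∎

### F. Proofs of the theorems

*Proof of Theorem 2.* Apply Proposition 1 at $E=E_n$, together with Lemma 4. Since $n^{-0.68}=o(n^{-2/3})$, the convergence in law follows.

If $|\lambda_j-E_n|\le n^{-1/2}$ and $v$ is a canonical vector or a column of $\bar J$, Lemma 6 gives

$$|v^Tv_j|^2\le\tfrac2n\|G(E_n+in^{-1/2})v\|^2\prec n^{-3/4}.$$

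This proves the eigenvector bound. ∎

*Proof of Theorem 1.* First assume (1). For $j>r$, convergence in probability follows from Theorem 2. For $j\le r$, apply Proposition 1 and Lemma 4 at admissible points $\rho(u)$, with $u$ arbitrarily close to $u_j$ on either side. Since $F_1'(\tilde s_{il})\prec n^{-1/2}$, the gradient of $\lambda_j$ in the data is $\prec n^{-1/2}$. By (C) and the Borel–Cantelli lemma, the convergence is almost sure.

The whole argument is unchanged if we add $\bar JA\bar J^T$ to $N(t)$, where $A$ is deterministic, bounded and symmetric, with $AD^{1/2}1_k=0$. This term is absorbed in $\Psi$, and $\Lambda(u)$ becomes $\Lambda(u)+A$.

If (1) fails, take $A$ to be a multiple of the projector on $(D^{1/2}1_k)^\perp$, of norm at most $\epsilon$, chosen to restore (1). This moves both $\lambda_j$ and $\rho(u_j)$ by $O(\epsilon)$. Letting $\epsilon\to0$ proves the first claim in general.

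Finally, add $t\bar JA\bar J^T$ with $|t|$ small. Under the separation hypothesis, $\lambda_j(t)$ stays isolated, so $\lambda_j(t)$ and $\rho(u_j(t))$ have bounded second derivatives. Their difference tends to zero for each $t$, and hence so does the difference of their derivatives at $t=0$. These derivatives are

$$v_j^T\bar JA\bar J^Tv_j\qquad\text{and}\qquad\frac{-\rho'(u_j)\,y_j^TAy_j}{u_j^{-2}+y_j^T\Lambda'(u_j)y_j}.$$

Both $\bar J^Tv_j$ and $y_j$ are orthogonal to $D^{1/2}1_k$. Letting $A$ run through a basis completes the proof. ∎
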